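# Allocating Kidneys with Desensitization and Retransplantation: A Tight $1-1/e$ Guarantee for Monotone Waiting Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov decision models of kidney acceptance describe one patient whose health evolves, who may be desensitized, and who is relisted if a graft fails. We study a whole waiting list of such patients, with Poisson arrivals of patients and kidneys. We assume that rewards, failure probabilities and transitions are monotone in a partially ordered patient state, and that a failed graft never improves that state. Under these assumptions, a policy computed in polynomial time earns at least $1-1/e$ of the optimal long-run reward. The guarantee needs no large-market limit and can be met for all patient classes simultaneously. Approximating the optimal reward within any better constant is NP-hard, even with two living states per class. We also determine the exact approximation threshold for life-years gained over dialysis, as a function of the ratio of harm to benefit. If failed grafts may improve the state, no constant-factor approximation of the optimal reward exists unless P = NP.

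## 1. Introduction

A kidney given to one candidate is withheld from all the others, and the decision may not even end the recipient's wait. Incompatible grafts require desensitization and fail more often than compatible ones. After a failure, the recipient returns to the list in worse condition and competes for kidneys again.

Acceptance decisions for a single patient have long been modeled as Markov decision processes (MDPs); see David and Yechiali (1985) and Alagoz et al. (2007). Ren, Fu and Marcus (2022) include compatibility, graft failure and retransplantation, and obtain control limit policies under monotonicity assumptions. They suggest that the gains quantified by their model could guide allocation across patients. This raises the question we study: when many such patients share one supply, how much of the optimal welfare can be secured efficiently?

Fluid models of allocation include relisting (Zenios et al., 2000) or changing health (Akan et al., 2012), but they average out the randomness in who is waiting. That randomness matters for rare tissue types. The literature on stationary matching keeps it, but patients there have fixed types and leave when matched. In that setting, Aouad and Sarıtaç (2022) obtain $1-1/e$ of the optimal online reward, and AmaniHamedani et al. (2024) show that $1-1/e$ can be exceeded. Arnosti et al. (2026) obtain the optimal ratio $1/2$ against an omniscient planner. Hardness results for related matching problems exclude ratios sufficiently close to one (Teng and Yang, 2026; Yan and Varma, 2026). Constant factors are also known for special restless bandits (Guha et al., 2010). To our knowledge, none of these results gives a constant factor with evolving health, treatment decisions and relisting together.

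The $1-1/e$ analyses of stationary matching compare the list with independent queues. They rely on the fact that losing a kidney to a competitor only leaves an extra patient of the same type. With retransplantation, a patient who loses also avoids a possible failure, and may later compete for different kidneys than planned. Comparing queue lengths is no longer enough. We instead give each patient a *shadow state* that is never better than the true state. We correct the shadows so that they are exactly independent, and use monotonicity to show that the true patients collect the rewards credited to them.

Several ingredients come from earlier work. Rounding a linear program by independent proposals appears in Braverman et al. (2022) and in the stationary matching papers above. Simulated states are used for bandits by Papadigenopoulos et al. (2022) and Hong et al. (2023). Our hard set systems use the construction of Feige (1998), with the coloring symmetry exploited by Feige et al. (2002) and Khot et al. (2008). The form of our benefit–harm trade-off is known in submodular maximization with linear costs (Feldman, 2021; Bodek and Feldman, 2022).

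Our contributions are the following.

1. **Modeling.** We place a continuous-time version of the patient model of Ren et al. in a stochastic waiting list. States may be partially ordered, and the planner chooses both treatments and recipients.
2. **Theory.** Under monotonicity assumptions, the polynomial-time approximation threshold for the optimal reward is exactly $1-1/e$, unless P = NP. Thus the improvement available for fixed patient types does not survive either relisting or desensitization. We also find the threshold for life-years gained.
3. **Policy design.** Under the same assumptions, the guarantee holds class by class and survives self-interested refusal of offers. The efficiency guarantees use threshold rules from a single-patient MDP with prices on kidneys.

Section 2 formulates the model and Section 3 states the results. Section 4 evaluates the guarantee numerically, and Section 5 concludes. Proofs are in the Appendix.

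## 2. Model Formulation

Time is continuous and the list starts empty. An instance lists all states, types and parameters explicitly, with rational values.

### 2.1 Patient and Kidney States

- **Patient state.** Living states form a finite partially ordered set $S$, where $h\preceq g$ means that $g$ is at least as bad as $h$. Death, denoted $\dagger$, is worse than every living state. Patients arrive in state $h$ at Poisson rate $\alpha(h)$.
- **Kidney type.** Kidneys of type $k$ in a finite set $K$ arrive at Poisson rate $\nu_k>0$. The type records quality and antigens, so $(h,k)$ determines the mismatch level.

All the underlying Poisson processes are independent.

### 2.2 Actions and Dynamics

- **Reviews.** Each listed patient is reviewed at Poisson rate one. At a review the planner chooses a regimen $a$ from a finite set, such as ordinary dialysis or desensitization. The state then moves according to $\mathcal H_a(\cdot|h)$. We require $\mathcal H_a(\dagger|h)\ge\delta$ for some $\delta>0$.
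- **Transplants.** An arriving kidney is immediately given to one listed patient or discarded. With probability $1-\mathcal D(h,k)$ the transplant succeeds and the patient leaves. Otherwise the state moves according to $\mathcal Q(\cdot|h)$, and a surviving patient stays listed.

A *class* is a set $J\subseteq S$ such that no transition connects $J$ with $S\setminus J$ in either direction. The patients of one blood type are an example.

### 2.3 Rewards and Objective

A listed patient earns $c(h)\ge0$ per unit time. A successful transplant earns $r(h,k)\ge0$.

A policy $\pi$ may use the whole observed history and its own randomization. Its average reward $R(\pi)$ is the lower limit, as $T\to\infty$, of the expected reward in $[0,T]$ divided by $T$. The benchmark $R^*$ is the supremum over all policies of the corresponding upper limit.

## 3. Structural Results

Functions on $S$ are set to zero at $\dagger$, and we write $\mathcal Qu(h)=\sum_g\mathcal Q(g|h)u(g)$, and similarly for $\mathcal H_a$. A kernel is *stochastically increasing* if the probability it gives to each upper set is nondecreasing in the initial state.

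**Assumption 1.** $c(h)$ and $r(h,k)$ are nonincreasing in $h$, and $\mathcal D(h,k)$ is nondecreasing in $h$.

**Assumption 2.** Each $\mathcal H_a$, and $\mathcal Q$, is stochastically increasing.

**Assumption 3.** $\mathcal Q(\cdot|h)$ is supported on $\{g:g\succeq h\}$.

The first two assumptions say that sicker patients have worse prospects. The third says that a failed graft never improves the patient's state.

**Remark 1.** Assumptions 1–5 of Ren et al. yield a model of this kind when their periods are given exponential lengths. Use states $(h,i)$ in the product order, where $i\in\{0,1\}$ records a failure in the current period. A failure sets $i=1$, and in such states $\mathcal D=1$ and $r=0$. A review applies their waiting kernel if $i=0$ and their failure kernel if $i=1$, and resets $i$ to zero. This kernel is stochastically increasing by their Assumptions 4 and 5. A discount factor below one acts as an additional death probability.

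We first separate the benefit of a policy from its harm. Let $L$ be the optimal expected lifetime reward without transplantation, which is the unique solution of $L=c+\max_a\mathcal H_aL$. The best average reward without kidneys is $R_0=\sum_h\alpha(h)L(h)$. Define

$$
\begin{aligned}
b(h,k)&=(1-\mathcal D(h,k))\,(r(h,k)-L(h))^+,\\
d(h,k)&=\mathcal D(h,k)\,(L(h)-\mathcal QL(h)),\\
f(h,a)&=L(h)-c(h)-\mathcal H_aL(h).
\end{aligned}
$$

These are the expected benefit from success, the expected harm from failure, and the harm from a regimen.

Given a policy, let $x_T(h,k)$ and $y_T(h,a)$ be the expected numbers of transplants and reviews of each kind in $[0,T]$, divided by $T$. A *flow* is a limit point $z=(x,y)$ of these vectors as $T\to\infty$, for some policy. Put $n(h)=\sum_ay(h,a)$ and

$$
R(z)=\sum cn+\sum x(1-\mathcal D)r,\qquad B(z)=\sum xb,\qquad C(z)=\sum xd+\sum yf .
$$

Then $R^*$ is the supremum of $R(z)$ over flows. A superscript $J$ restricts any of these quantities to class $J$.

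For $0<s\le1$, let $\mathcal P_s$ be the set of nonnegative $(x,y)$ satisfying, for all $h$ and $k$,

$$
n(h)+\sum_kx(h,k)=\alpha(h)+\sum_{g,a}y(g,a)\mathcal H_a(h|g)+\sum_{g,k}x(g,k)\mathcal D(g,k)\mathcal Q(h|g),\tag{1}
$$

$$
x(h,k)\le\nu_kn(h),\tag{2}
$$

$$
\sum_hx(h,k)\le s\nu_k.\tag{3}
$$

**Lemma 1.** Under Assumptions 1–3, $L$ is nonincreasing and every flow belongs to $\mathcal P_1$. For every $z\in\mathcal P_1$ and every class $J$,

$$
R^J(z)\le R_0^J+B^J(z)-C^J(z),\qquad 0\le C^J(z)\le R_0^J .
$$

We next turn a point $z\in\mathcal P_s$ into a policy. Set

$$
\sigma(a|g)=\frac{y(g,a)}{n(g)},\qquad q(g,k)=\frac{x(g,k)}{\nu_kn(g)} .
$$

If $n(g)=0$, take $q=0$ and any $\sigma$.

For $h\preceq g$, Assumption 2 and the theorem of Strassen (1965) give a coupling $(h',g')$ of $\mathcal H_a(\cdot|h)$ and $\mathcal H_a(\cdot|g)$ with $h'\preceq g'$. The same holds for $\mathcal Q$. These *ordered couplings* can be computed by maximum flow.

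**Algorithm 1 (the shadow policy $\pi_z$).** Each patient has a true state $h$ and a shadow $g$, equal on arrival. The patient is *active* while $g\ne\dagger$. Inactive patients receive no kidneys and follow the regimens that attain $L$.

A *virtual transplant* of type $k$ changes only the shadow. It sets the shadow to $\dagger$ with probability $1-\mathcal D(g,k)$, and otherwise redraws it from $\mathcal Q(\cdot|g)$.

1. **Reviews.** For an active patient, choose $a\sim\sigma(\cdot|g)$ and observe the new true state $h'$. Draw the new shadow from the ordered coupling, conditionally on $h'$.
2. **Lotteries.** When a type $k$ kidney arrives, each active patient independently *claims* it with probability $q(g,k)$. If there are claimants, choose a winner uniformly among them. If the winner has $b(g,k)=0$, perform a virtual transplant. Otherwise transplant with probability $(1-\mathcal D(g,k))/(1-\mathcal D(h,k))$, and update as follows.
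   - After a success, set the shadow to $\dagger$.
   - After a failure, draw the shadow from the ordered coupling for $\mathcal Q$, conditionally on the new true state.
   - If the transplant was not performed, draw the shadow from $\mathcal Q(\cdot|g)$.
3. **Corrections.** For each active patient $i$ and type $k$, hold a mock lottery at rate $\nu_kq(g_i,k)$. Patient $i$ claims, and the others claim as in Step 2. If $i$ loses, give $i$ a virtual transplant of type $k$. Nothing else changes.

Step 3 replaces exactly the transitions that competition removes from Step 2. Let $\gamma(s)=(1-e^{-s})/s$.

**Theorem 1.** Under Assumptions 1–3, for every $z\in\mathcal P_s$ and every class $J$,

$$
R^J(\pi_z)\ \ge\ R_0^J+\gamma(s)B^J(z)-C^J(z).
$$

To state the consequences, define

$$
\Gamma(\theta)=\max_{0\le s\le1}\,(1-e^{-s}-\theta s)=
\begin{cases}
1-1/e-\theta,&0\le\theta\le1/e,\\
1-\theta+\theta\ln\theta,&1/e\le\theta\le1 .
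\end{cases}
$$

**Theorem 2.** Under Assumptions 1–3, the following hold.

1. In polynomial time one can compute a shadow policy $\pi$ and a number $\bar R\ge R^*$ such that $R(\pi)\ge(1-1/e)\bar R$.
2. Given rational targets $t_J$ for a collection of classes, all met by some policy, one can compute in polynomial time a shadow policy with $R^J(\pi)\ge(1-1/e)t_J$ for every such $J$.
3. In time polynomial in the input size and $1/\varepsilon$, one can compute a shadow policy $\pi$ and a number $v$ such that
$$
R(\pi)-R_0\ \ge\ v\ \ge\ (\Gamma(\theta)-\varepsilon)B(z)
$$
for every $\theta\in[0,1]$ and every flow $z$ with $C(z)\le\theta B(z)$.

Each event of Algorithm 1 takes time polynomial in the input size and the current length of the list. Part 2 approximates the entire frontier between efficiency and equity. Part 3 gives the policy no credit for life-years that dialysis would have provided anyway.

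Patients need not be compelled to accept. If a patient declines a transplant in Step 2, set the shadow to $\dagger$ with probability $1-\mathcal D(h,k)$, and otherwise redraw it from $\mathcal Q(\cdot|g)$. A refusal therefore affects that patient's later offers.

**Corollary 1.** Under Assumptions 1–3, suppose each patient's acceptance strategy gives at least the expected lifetime reward of always accepting, given that patient's arrival time, arrival state and the strategies of the others. Then the bound of Theorem 1 still holds. In particular, it holds when all patients play best responses.

The policies in parts 1 and 3 of Theorem 2 come from maximizing $\beta B-C$ over $\mathcal P_s$ for suitable $\beta$ and $s$. The next result links them to the single-patient model.

**Proposition 1.** Let $z$ maximize $\beta B-C$ over $\mathcal P_s$, where $\beta\ge0$, and put $\tilde r=L+\beta(r-L)^+$. There are prices $p_k\ge0$ with the following property. Let $V$ solve the single-patient Bellman equation

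$$
V(h)=c(h)+\max_a\mathcal H_aV(h)+\sum_k\nu_k\,(\Delta(h,k)-p_k)^+,
$$

where $\Delta=(1-\mathcal D)\tilde r+\mathcal D\,\mathcal QV-V$. Whenever $n(h)>0$, we have $q(h,k)=1$ if $\Delta(h,k)>p_k$, and $q(h,k)=0$ if $\Delta(h,k)<p_k$.

Thus a patient claims a kidney when the advantage of transplantation over waiting, evaluated at the shadow, exceeds the kidney's price.

We now show that the constants cannot be improved.

**Theorem 3.** Fix $\varepsilon>0$ and a rational $\theta\in[0,1)$. On instances satisfying Assumptions 1–3, both of the following tasks are NP-hard.

1. Compute $v$ with $(1-1/e+\varepsilon)R^*\le v\le R^*$.
2. Compute $v\le R^*-R_0$ that equals $R^*-R_0$ or satisfies $v\ge(\Gamma(\theta)+\varepsilon)B(z)$ for every flow with $C(z)\le\theta B(z)$.

This remains true when $S$ is a union of two-state classes, within either of two families:

- **(a)** one regimen, totally ordered classes, and a common failure probability close to one;
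- **(b)** two regimens and no graft failures.

Family (a) isolates retransplantation, and family (b) isolates desensitization. The theorem concerns computing a value guarantee, as Theorem 2 does. This is the appropriate formulation for average rewards, since a policy could spend an exponentially long initial period computing without changing its average.

Finally, Assumption 3 cannot be removed.

**Theorem 4.** Fix $\varepsilon>0$. Under Assumptions 1 and 2 alone, with one regimen and $N$ totally ordered classes, it is NP-hard to approximate $R^*$ within a factor $N^{1-\varepsilon}$.

**Remark 2.** Theorem 2 also holds if each donor supplies two kidneys of the same type, for distinct recipients. The right side of (3) then doubles. Assign each arriving patient by a fair coin to one of two sublists, give each sublist one kidney per donor, and run $\pi_{z/2}$ on each.

## 4. Numerical Illustration

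A flow with $C=\theta B$ gains at most $(1-\theta)B$ over dialysis. Up to an arbitrarily small error, Theorem 2 secures the fraction $\Gamma(\theta)/(1-\theta)$ of that gain.

| Harm ratio $\theta$ | 0 | 0.05 | 0.10 | 0.25 | 0.50 | 0.90 |
|---|---|---|---|---|---|---|
| Fraction of the gain | 0.632 | 0.613 | 0.591 | 0.509 | 0.307 | 0.052 |

The largest failure probability in the base case of Ren et al. is $0.095$. Suppose, for illustration, that this bound holds, that there is one regimen, and that a comparison policy transplants only when $r\ge2L$. Even if every failure were fatal, its harm ratio would be at most $0.095/0.905<0.105$. The shadow policy then secures more than 58% of that policy's gain. These figures are worst-case bounds, not simulation results.

## 5. Conclusions and Future Research

Monotonicity conditions of the kind used to derive control limits for one patient also make a Poisson waiting list approximable. Under Assumptions 1–3, the thresholds are $1-1/e$ for total reward and $\Gamma(\theta)$ per unit of benefit for life-years gained, unless P = NP.

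The shadow policy is a performance benchmark and would need changes before clinical use. It sometimes discards usable kidneys, and it can end a patient's eligibility because of a simulated event. It remains open whether a point system based only on true states can match its guarantee. It also remains open whether $1-1/e$ can be exceeded when there is one regimen and failure probabilities are bounded away from one.

## Appendix A. Proofs

### Proof of Lemma 1

The map $u\mapsto c+\max_a\mathcal H_au$ is a contraction. By Assumptions 1 and 2 it preserves nonnegative nonincreasing functions, so $L$ is one. Assumption 3 then gives $d\ge0$, and the definition of $L$ gives $f\ge0$.

Every listed patient dies at rate at least $\delta$. Hence the expected list size is at most $\sum_h\alpha(h)/\delta$ under every policy. Since reviews occur at rate one, $\sum_ay_T(h,a)$ is the time average of the expected number of patients in state $h$.

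Expected entries into $h$ and exits from $h$ differ by a bounded amount, where a transition from $h$ to itself counts as both. This gives (1) in the limit. At each time, the intensity of type $k$ transplants into state $h$ is at most $\nu_k$ times the number of patients in $h$. The total intensity of type $k$ transplants is at most $\nu_k$. These bounds give (2) and (3) with $s=1$.

Multiply (1) by $L(h)$ and sum over $h\in J$. Using $L-\mathcal H_aL=c+f$ and $L-\mathcal D\,\mathcal QL=(1-\mathcal D)L+d$, we obtain

$$
R_0^J-C^J(z)=\sum_{h\in J}c(h)n(h)+\sum_{h\in J,\,k}x(h,k)(1-\mathcal D(h,k))L(h)\ \ge0.\tag{4}
$$

Therefore $R^J(z)=R_0^J-C^J(z)+\sum_{h\in J,k}x(1-\mathcal D)(r-L)$, and the last sum is at most $B^J(z)$. ∎

The next lemma is the main step toward Theorem 1.

**Lemma 2.** Under Assumptions 1–3 and policy $\pi_z$, every active patient is on the list and has $h\preceq g$. At time $t$, the numbers of shadows in the states $g\in S$ are independent Poisson variables. Their means $n_t(g)$ increase to $n(g)$.

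### Proof of Lemma 2

Initially $h=g$. Ordered couplings preserve $h\preceq g$. A move of the shadow alone preserves it by Assumption 3. Death and successful transplantation both send the shadow to $\dagger$. This proves the first claim. By Assumption 1, the probability used in Step 2 therefore lies in $[0,1]$.

Consider a winner with $b(g,k)>0$. The probability of a successful transplant is

$$
\frac{1-\mathcal D(g,k)}{1-\mathcal D(h,k)}\,(1-\mathcal D(h,k))=1-\mathcal D(g,k).
$$

In both remaining cases the new shadow has law $\mathcal Q(\cdot|g)$. So every winner's shadow moves exactly as in a virtual transplant.

Given the current shadows, let $w_{ik}$ be the probability that patient $i$ wins a type $k$ lottery, conditional on claiming. Steps 2 and 3 together apply the type $k$ transition to this patient's shadow at rate

$$
\nu_kq(g_i,k)w_{ik}+\nu_kq(g_i,k)(1-w_{ik})=\nu_kq(g_i,k).\tag{5}
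$$

Thus, given the entire history, each shadow jumps at rates that depend on that shadow alone. No two shadows jump together. These rates determine the joint law: the shadows are independent Markov chains started at the patient arrivals. Their generator, restricted to $S$, is

$$
G(g,g')=\sum_a\sigma(a|g)\mathcal H_a(g'|g)+\sum_k\nu_kq(g,k)\mathcal D(g,k)\mathcal Q(g'|g)-\Big(1+\sum_k\nu_kq(g,k)\Big)\mathbf 1\{g=g'\}.
$$

By Poisson marking, the counts are independent Poisson variables with mean vector $n_t=\alpha\int_0^te^{uG}\,du$. Every row of $G$ sums to at most $-\delta$, so $n_t\uparrow\alpha(-G)^{-1}$. Equation (1) says that $\alpha+nG=0$. Hence the limit is $n$. ∎

### Proof of Theorem 1

Suppose a type $k$ kidney arrives at time $t$. By Lemma 2, the numbers of claimants with each shadow are independent Poisson variables with means $n_t(g)q(g,k)$. Their total mean $\rho$ is at most $s$ by (3). Since $\gamma$ is decreasing,

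$$
\mathbb P(\text{there is a winner and its shadow is }g)=\gamma(\rho)\,n_t(g)q(g,k)\ \ge\ \gamma(s)\,n_t(g)q(g,k),\tag{6}
$$

where $\gamma(0)=1$.

Assign potential $L(g)$ to an active patient, $L(h)$ to an inactive listed patient, and zero to a departed patient. When an active patient's shadow moves to $g'$, the new potential is at least $L(g')$, including when $g'=\dagger$. Let $\Psi_t$ be the total potential of class $J$. We bound each contribution to the expected change in accumulated reward plus $\Psi_t$.

1. Arrivals contribute $R_0^J$ per unit time.
2. An inactive listed patient contributes $c(h)+\max_a\mathcal H_aL(h)-L(h)=0$ per unit time.
3. The waiting reward and reviews of an active patient contribute, per unit time, at least
$$
c(h)+\sum_a\sigma(a|g)\mathcal H_aL(g)-L(g)\ \ge\ -\sum_a\sigma(a|g)f(g,a),
$$
because $c(h)\ge c(g)$.
4. A virtual transplant contributes at least
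$$
(1-\mathcal D(g,k))L(h)+\mathcal D(g,k)\mathcal QL(g)-L(g)\ \ge\ -d(g,k),
$$
because $L(h)\ge L(g)$.
5. A win in Step 2 with $b(g,k)>0$ contributes at least
$$
(1-\mathcal D(g,k))r(h,k)+\mathcal D(g,k)\mathcal QL(g)-L(g)\ \ge\ b(g,k)-d(g,k),
$$
because $r(h,k)\ge r(g,k)$. By item 4, the final bound also holds for a win with $b(g,k)=0$.

The terms $-d(g,k)$ occur at the rate in (5). The terms $b(g,k)$ occur at expected rate $\nu_k$ times the probability in (6). Hence the expected class $J$ reward in $[0,T]$, plus $\mathbb E\Psi_T$, is at least

$$
\int_0^T\Big[R_0^J+\sum_{g\in J,k}\nu_kn_t(g)q(g,k)\big(\gamma(s)b(g,k)-d(g,k)\big)-\sum_{g\in J,a}n_t(g)\sigma(a|g)f(g,a)\Big]dt .
$$

The integrand converges to $R_0^J+\gamma(s)B^J(z)-C^J(z)$, and $\mathbb E\Psi_T$ is bounded. Dividing by $T$ completes the proof. ∎

### Proof of Theorem 2

The function $L$ is computable by linear programming. Summing (1) gives $\delta\sum n\le\sum\alpha$, so $\mathcal P_s$ is a bounded polytope of polynomial description size. For $z\in\mathcal P_1$, Theorem 1 and (4) give

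$$
R^J(\pi_z)\ge(1-1/e)\big(R_0^J+B^J(z)-C^J(z)\big).
$$

For part 1, let $\bar R$ be the maximum of $R_0+B-C$ over $\mathcal P_1$, and use a maximizer. Lemma 1 gives $\bar R\ge R^*$.

For part 2, find $z\in\mathcal P_1$ with $R_0^J+B^J(z)-C^J(z)\ge t_J$ for all the given classes. Any flow of a policy meeting the targets shows that this is feasible.

For part 3, let $z^0$ be a flow of the policy that never transplants and uses the regimens attaining $L$. It has $x=0$ and $B=C=0$. For any flow $z$, the point $sz+(1-s)z^0$ lies in $\mathcal P_s$, with benefit $sB(z)$ and harm $sC(z)$.

Let $m=\lceil2/\varepsilon\rceil$. For each $s\in\{1/m,\dots,1\}$, choose a nonnegative rational $\beta_s\in[\gamma(s)-\varepsilon/2,\gamma(s)]$ and maximize $\beta_sB-C$ over $\mathcal P_s$. Let $v$ be the largest optimum and $\pi$ the corresponding policy. Theorem 1 gives $R(\pi)-R_0\ge v\ge0$.

If $C(z)\le\theta B(z)$, then

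$$
v\ge(1-e^{-s}-\theta s-\varepsilon/2)B(z)
$$

for every grid point $s$, and also for $s=0$. Rounding the maximizer in the definition of $\Gamma$ down to the grid loses at most $1/m\le\varepsilon/2$. ∎

### Proof of Corollary 1

A refusal preserves $h\preceq g$ and does not change the law of the shadow transition. Fix a patient who always accepts. Consider the process consisting of all shadows together with this patient's true state and reward. Its transition rates do not depend on the other patients' true states or decisions. This patient's expected lifetime reward is therefore the same as when everyone accepts.

By hypothesis, each patient obtains at least this amount. Sum over class $J$ arrivals in $[0,T]$. The expected reward that these patients collect after time $T$ is bounded uniformly in $T$, so the bound on the average reward follows. ∎

### Proof of Proposition 1

Let $p$ be optimal dual multipliers for (3). Then $z$ maximizes $\beta B-C-\sum p_kx(h,k)$ over nonnegative vectors satisfying (1) and (2).

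The function $V$ exists because, after uniformization, it is the value of a finite MDP with a positive killing probability at each step. Multiply (1) by $V$ and sum, and use (4). The objective becomes the constant $\sum\alpha V-R_0$ minus

$$
\sum_{h,a}y(h,a)\big(\max_{a'}\mathcal H_{a'}V(h)-\mathcal H_aV(h)\big)+\sum_{h,k}\big[\nu_kn(h)(\Delta(h,k)-p_k)^+-x(h,k)(\Delta(h,k)-p_k)\big].
$$

Every term is nonnegative by (2). Consider the stationary rule that uses a maximizing regimen and accepts exactly when $\Delta>p_k$. Its occupation vector $\alpha(-G)^{-1}$ gives a solution of (1) and (2) for which every term vanishes. Hence every term vanishes at $z$, which proves the claim. ∎

For Theorem 3 we use two published results.

- **Gap coloring** (Petrank, 1994). For some $\delta_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\delta_0$ of the edges monochromatic.
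- **Parallel repetition** (Raz, 1998). If a two-prover one-round game has value at most $1-\delta_0/2$, its $\ell$-fold repetition has value at most $\rho^\ell$. Here $\rho<1$ depends only on $\delta_0$ and the sizes of the answer sets.

The next lemma is a version of the constructions credited in the Introduction. We prove the exact form we need.

**Lemma 3.** Fix $\eta>0$. Consider a finite probability space $(K,\mu)$ with rational weights, and sets $K_1,\dots,K_N$ whose measures $\mu_j$ sum to a positive integer $m$. It is NP-hard to distinguish the following cases.

- **YES:** the indices split into $m$ groups, and the sets of each group partition $K$.
- **NO:** $\mu(\bigcup_{j\in I}K_j)\le1-\exp(-\sum_{j\in I}\mu_j)+\eta$ for every index set $I$.

### Proof of Lemma 3

Given a graph, choose a uniform edge and a uniform endpoint of it. The first prover receives the edge and gives one of its six proper colorings. The second receives the endpoint and gives a color. They win if they agree. In the second case of gap coloring, the value is at most $1-\delta_0/2$.

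Repeat the game $\ell$ times. Write $\xi$ for the tuple of edges and $v$ for the tuple of vertices. For an answer $a$ to $\xi$, write $a|_v\in[3]^\ell$ for its restriction to $v$.

Fix an integer $t\ge2$. A random point of $K$ is $(v,\xi_1,\dots,\xi_t,\omega)$, generated as follows. Draw $v$ from its marginal law. Given $v$, draw the $\xi_i$ independently from the conditional law of $\xi$. Independently, draw a uniform function $\omega:[3]^\ell\to[t]$.

For each question $\xi$ and answer $a$, let $K_{\xi,a}$ contain the points for which some $i$ has $\xi_i=\xi$ and $\omega(a|_v)=i$. These events are disjoint over $i$, so $\mu(K_{\xi,a})=\mathbb P(\xi)$. The measures sum to $m=6^\ell$.

Suppose $\chi$ is a proper coloring. For each $\ell$-tuple $\psi$ of permutations of the colors, form the group $\{(\xi,\psi\chi(\xi))\}_\xi$, where $\psi$ acts coordinatewise. Permutations act simply transitively on the proper colorings of an edge, so these $6^\ell$ groups partition the indices. Each point lies in exactly one set of group $\psi$, namely the set with $\xi=\xi_i$ for $i=\omega(\psi\chi(v))$. This is the YES case.

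Now suppose the repeated game has value at most $\rho^\ell$. Fix an index set $I$ and define

$$
I_\xi=\{a:(\xi,a)\in I\},\qquad w=\sum_{(\xi,a)\in I}\mathbb P(\xi),\qquad X=\sum_i|I_{\xi_i}| .
$$

Then $\mathbb EX=tw$. A *collision* occurs if $a|_v=a'|_v$ for some $a\in I_{\xi_i}$ and $a'\in I_{\xi_{i'}}$ with $i\ne i'$.

If there is no collision, being uncovered forbids one value of $\omega$ at each of at most $X$ arguments. This has conditional probability at least $(1-1/t)^X$. For any $M\ge1$, the measure covered by $I$ is therefore at most

$$
1-\mathbb E(1-1/t)^X+(1-1/t)^M+\mathbb P(\text{collision},\,X\le M).
$$

By Jensen's inequality,

$$
\mathbb E(1-1/t)^X\ge e^{-wt/(t-1)}\ge e^{-w}-\frac1{t-1}.
$$

To bound the collision term, let the first prover answer uniformly from $I_\xi$. The second prover samples $\xi'$ given $v$ and answers with the restriction of a uniform element of $I_{\xi'}$. Empty lists give arbitrary answers. If the two lists collide and each has size at most $M$, the provers win with probability at least $M^{-2}$. A union bound over pairs of positions gives

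$$
\mathbb P(\text{collision},\,X\le M)\le t^2M^2\rho^\ell .
$$

Choose $t$, then $M$, then $\ell$ so that each of the three errors is at most $\eta/3$. These are constants, so the construction has polynomial size. ∎

### Proof of Theorem 3

Fix a small rational $\eta<1/10$ and take a set system from Lemma 3. Put

$$
\theta'=(1-6\eta)\theta,\qquad T=8/\eta^3,\qquad \kappa=\eta/(2mT).
$$

We describe an instance with review rate $1/\eta$. A change of time and reward units gives rate one with the same values of $R$, $B$ and $C$.

**Construction.** Each set $K_j$ gives a class with two states, *fresh* and *exposed*. Fresh patients of each class arrive at rate $1/m$. Through reviews, fresh patients die at rate $\kappa$ and exposed patients die at rate one. Under the first regimen, surviving patients keep their state. The waiting reward in class $j$ is $\theta'\kappa\mu_j$ when fresh and zero when exposed.

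Kidneys of type $k$ arrive at rate $\Lambda\mu(k)$, and every transplant succeeds with probability $\eta/\Lambda$. An exposed class $j$ patient has $r=\mathbf 1\{k\in K_j\}/\eta$. The two families differ as follows.

- **(a)** Take $\Lambda=N/\eta$. Fresh is better than exposed, both states have the same $r$, and a failure leads to the exposed state.
- **(b)** Take $\Lambda=\eta$, so no transplant fails. Living states are incomparable, $\mathcal Q$ is the identity, and fresh patients have $r=0$. A second regimen acts like the first, except that a fresh patient who survives the review becomes exposed.

States of different classes are incomparable. Assumptions 1–3 hold in both families. In class $j$, $L$ equals $\theta'\mu_j$ when fresh and zero when exposed, so $R_0=\theta'$. Every transplant with $r>0$ has expected reward $1/\Lambda$.

**NO case.** Fix a flow. Let $\phi_j\in[0,1/m]$ be the rate at which class $j$ patients leave the fresh state other than by death, and let $s=\sum_j\mu_j\phi_j\le1$. By balance, the mean number of fresh class $j$ patients is $(1/m-\phi_j)/\kappa$. The mean number of exposed ones is at most $\phi_j$.

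The waiting reward is therefore $\theta'(1-s)$. Transplants into fresh patients earn at most $\sum_j\phi_j/\Lambda\le\eta$ in (a), and nothing in (b).

Let $I_u$ be the set of classes with an exposed patient at time $u$. Transplants into exposed patients earn at conditional rate at most

$$
\mu\Big(\bigcup_{j\in I_u}K_j\Big)\le1-\exp\Big(-\sum_{j\in I_u}\mu_j\Big)+\eta .
$$

Along the horizons defining the flow, the time average of $\mathbb E\sum_{j\in I_u}\mu_j$ has upper limit at most $s$. By Jensen's inequality these transplants earn at most $1-e^{-s}+\eta$. Thus

$$
R^*-R_0\le\Gamma(\theta')+2\eta\le\Gamma(\theta)+8\eta.\tag{7}
$$

**YES case.** Divide time into cycles of $m$ phases of length $T$, one phase for each group. During a phase, each class $j$ in its group draws on a stock consisting of its arrivals from the previous cycle. One living member of the stock is *designated*. On leaving the list, that patient is immediately replaced, as long as the stock lasts.

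In (a), a designated patient is immediately *ready*. In (b), the patient receives the second regimen at the next review and is ready once exposed. All other reviews use the first regimen. A ready class $j$ patient receives every kidney in $K_j$. This is feasible because the sets in a group are disjoint.

Represent death in the fresh state by an independent exponential lifetime of rate $\kappa$. Let $Y$ count the members of the stock for whom this lifetime exceeds $2mT$. Then $Y$ is Poisson, with mean between $(1-\eta)T$ and $T$.

Before the phase ends, these $Y$ patients can leave only while designated, through a success or a death in the exposed state. Such departures have total intensity at most $1+\eta$. Their number $Z$ in the first $(1-3\eta)T$ time units of the phase is therefore dominated by a Poisson variable of mean $(1-2\eta)T$. Applying Chebyshev's inequality to each variable at the level $(1-3\eta/2)T$ gives

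$$
\mathbb P(Y\le Z)\le\frac{8}{\eta^2T}=\eta .
$$

So the expected time with a designated patient is at least $(1-4\eta)T$. In (b), the stock has mean size at most $T$, and each designated patient waits a mean time $\eta$ for a review. In both families, the expected ready time is thus at least $(1-5\eta)T$.

A ready class $j$ patient earns transplant reward at rate $\mu_j$. Since $L\le1$ and $r=1/\eta$, the benefit rate is at least $(1-\eta)\mu_j$. Using $\sum_j\mu_j=m$ and Lemma 1, every flow $z$ of this policy satisfies

$$
R(z)\ge1-5\eta,\qquad B(z)\ge1-6\eta,\qquad C(z)\le\theta'\le\theta B(z).\tag{8}
$$

**Conclusion.** For task 1, take $\theta=0$. Then $R^*\ge1-5\eta$ in the YES case and $R^*\le1-1/e+8\eta$ in the NO case. For small $\eta$, a solution of task 1 separates the cases.

For task 2, (8) forces

$$
v\ge\min\{1-5\eta-\theta,\ (\Gamma(\theta)+\varepsilon)(1-6\eta)\}
$$

in the YES case. In the NO case, (7) forces $v\le\Gamma(\theta)+8\eta$. Since $\Gamma(\theta)<1-\theta$, these ranges are disjoint for small $\eta$. ∎

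### Proof of Theorem 4

For every fixed $\varepsilon>0$, it is NP-hard to approximate the independence number $\iota$ of an $N$-vertex graph within a factor $N^{1-\varepsilon}$ (Zuckerman, 2007). We construct an instance whose value determines $\iota$ up to a constant factor. Assume $N\ge2$ and set

$$
M=16000N^6,\qquad \nu=\frac1{N-1/4},\qquad \tau=M/\nu .
$$

Note that $N\nu=1+\nu/4$.

**Construction.** Each vertex $v$ has a set $K_v$ of exactly $N$ kidney types. It consists of the edges incident to $v$, padded with types private to $v$. Every type arrives at rate $\nu$.

Class $v$ has levels $1,\dots,2M$, where higher is better and level zero is death. Patients of each class arrive at level $M$ at rate $1/\tau$. A review causes sudden death with probability $1/(40\tau)$, and otherwise lowers the level by one. A failure raises the level by one, capped at $2M$.

Set $\mathcal D=1$ if $k\in K_v$ and the level is below $2M$, and $\mathcal D=0$ otherwise. Set $r=1$ at level $2M$, $r=0$ elsewhere, and $c=0$. Assumptions 1 and 2 hold.

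**Lower bound.** For each vertex $v$ of a maximum independent set, serve one patient at a time, giving that patient all kidneys in $K_v$. Service begins with the next arrival. It ends at death or at the first event after the patient reaches level $2M$.

Without sudden death, the level is a random walk with upward drift $\nu/4$. It reaches $2M$ before zero with probability at least $1/2$, and the next event is then a kidney with probability at least $1/2$. By optional stopping, the mean service time is at most $4\tau+1\le5\tau$. Sudden death therefore interrupts service with probability at most $1/8$.

Each renewal cycle earns at least $1/8$ in expectation and has mean length at most $6\tau$. Hence $R^*\ge\iota/(48\tau)$.

**Upper bound.** A patient *finishes* on first reaching level $2M$. Total reward is at most the number of finishes. Fix $t\ge\tau$, and let $W=[t-\tau,t+\tau/4]$ and $u=M/(20N)$.

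Extend each patient's review clock to all times. Call a kidney stream or review clock *regular* if its count on every subinterval of $W$ is within $u$ of its mean. All these rates are at most one. Kolmogorov's maximal inequality bounds the probability that a given process is irregular by

$$
\frac{5\tau/4}{(u/2)^2}\le\frac{2000N^3}{M}.
$$

Suppose all kidney streams are regular. Consider a class $v$ patient with a regular clock who finishes at a time $t'\in[t,t+\tau/4]$. On any subinterval of $W$ of length at most $\tau$, the level rises by at most $M/4+(N+1)u<M$. So the patient was already listed at time $t'-\tau$.

The level at $t'$ is at least the level at $t'-\tau$. The patient therefore received at least $\tau-u$ kidneys from $K_v$ in between. Each type supplied at most $M+u$ of these, so every type in $K_v$ supplied at least

$$
\tau-u-(N-1)(M+u)=0.7M .
$$

At most $1.25M+u<1.4M$ kidneys of any one type arrive in $W$. Distinct such patients thus have disjoint sets $K_v$, and there are at most $\iota$ of them.

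It remains to count the other finishes. The sum of all levels falls at a rate at least the list size, and rises at rate at most $N^2\nu+N\nu\le2N$. The time average of the expected list size is therefore at most $2N$. A further $5N/4$ patients arrive during $W$ in expectation.

Regularity on $W$ is independent of the list at time $t-\tau$ and of these arrivals. There are at most $N^2$ kidney streams. In the long-run average over $t$, the expected number of other finishes in $[t,t+\tau/4]$ is thus at most

$$
4N\,(N^2+1)\,\frac{2000N^3}{M}\le1 .
$$

Hence $R^*\le4(\iota+1)/\tau\le8\iota/\tau$. Combining the two bounds gives $\iota/48\le\tau R^*\le8\iota$, and the theorem follows. ∎
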